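# The Exact Limit of Distribution-Free Prediction from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a prediction set can be when it is calibrated on corrupted data, the corruption mechanism is only known to lie in a given class, and coverage must hold in finite samples. The class is arbitrary, subject to overlap, an envelope condition and measurability. The answer is not the one suggested by identification theory. The model must first be enlarged by its *phantoms*, which are random mechanisms that the class can interpolate on almost every finite sample. Every valid method covers under all phantoms, and this bounds its size from below. Our main theorem shows that there is no other obstruction: one calibration scheme is valid at every sample size and attains the bound in the limit, at every distribution simultaneously.

We deduce a necessary and sufficient condition for privileged information to give oracle-size sets when the weights are unknown. We also obtain valid and asymptotically optimal sets for labels that are missing not at random. The same principle gives the exact limits of confidence intervals and of model tests.

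## 1 Introduction

### 1.1 Motivation

Training labels are often missing or wrong, while a prediction set has to cover the clean test label. Feldman and Romano [1] showed that this can be guaranteed with privileged information (PI), that is, with variables recorded only at training time. Their privileged conformal prediction (PCP) has two requirements, which they point to as its limitations. The PI must explain the corruption, and the corruption probabilities must be known.

There are many ways to weaken these requirements. The probabilities may be unknown but monotone. Missingness may depend on the label, with the PI acting as a proxy for it. There may be several noisy annotators and no clean labels at all. Methods exist for some such models and impossibility results for others. Checking identification does not settle the matter: the PI model with unknown probabilities identifies the clean distribution, yet it can force every valid method to be conservative.

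We therefore ask the general question. *Given any assumption about the corruption, what are the smallest prediction sets with guaranteed coverage, and which method attains them?*

### 1.2 Problem setup

All spaces are standard Borel. A record is a pair $(W,M)\in\mathcal W\times\mathcal M$. Nothing is assumed about the law $\mu$ of $W$. The variable $M$ is generated from $W$ by a Markov kernel $h$, called the *mechanism*. The clean features $X$, the clean label $Y$ and the training observation $O\in\mathcal O$ are known Borel functions of $(W,M)$. The analyst assumes that $h$ belongs to a nonempty class $\mathcal H$, so the model is
$$\mathcal Q=\{\mu\otimes h:\ \mu\text{ arbitrary},\ h\in\mathcal H\}.$$
We impose two conditions, together with a measurability condition stated in Section 3.1.

* **Overlap.** There are a set $\mathcal M_0$ and a known $\kappa\in(0,1]$ with $h(w)(\mathcal M_0)\ge\kappa$ for all $h,w$. The observation $O$ determines $R=\mathbb 1\{M\in\mathcal M_0\}$, and it determines $W$ when $R=1$.
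* **Envelope.** There is a finite measure $\sigma$ with $h(w)\le\sigma$ for all $h,w$. This is automatic when $\mathcal M$ is finite.

**Example 1 (Privileged information).** Let $W=(X,Z,Y)$, where $Z$ is the PI, and let $M\in\{0,1\}$. We observe $(X,Z,M)$, and also $Y$ when $M=0$. The assumption is that $\mathbb P(M=0\mid W)=e(Z)$ for some $e$ in a class $\mathcal E$ of functions into $[\kappa,1]$. Known weights correspond to a singleton $\mathcal E$.

**Example 2 (Missing not at random).** Let $M$ be the set of missing coordinates of $W$, which may include features, and let $\mathcal M_0=\{\emptyset\}$. The law of $M$ may depend on the missing values. For instance, replacing $e(Z)$ by $e(X,Y)$ in Example 1 makes $Z$ a *shadow variable*.

**Example 3 (Noisy response with no clean labels).** Let $W=(X,Z)$, and let $M$ consist of $Y$ and several noisy versions of it. The observation omits $Y$. Here $\mathcal M_0=\mathcal M$ and $\kappa=1$, and $\mathcal H$ can express any assumption on the noise, on the labels, or on both together.

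Fix $\alpha\in(0,1)$. A method is a measurable, possibly randomized, map from $O_1,\dots,O_n$ and $X^{\rm test}$ to a set of labels. It is *valid* if
$$\mathbb P\big(Y^{\rm test}\in C(X^{\rm test})\big)\ge1-\alpha \tag{1}$$
whenever the $n+1$ records are i.i.d. from some $Q\in\mathcal Q$. The size of a set is measured by a probability measure $\nu$ on $\mathcal Y$, such as normalized cardinality or normalized length on a bounded range.

### 1.3 Our contribution

For each law $P$ of the observations we define a number $V(P)$ through the interpolation properties of $\mathcal H$. Theorem 1 shows that no valid method has size below $V(P)$, even one designed for that particular $P$. Theorem 2, the main result, gives a valid method whose size converges to $V(P)$ for every $P$. Theorem 3 is the analogue for confidence intervals and tests.

We then work out what this limit is in three settings.

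* With PI and unknown weights, the oracle size is attainable for all label distributions exactly when the class does not *straddle* the true corruption probability (Theorem 4). This includes classes that are not learnable.
* An assumption imposed separately at each value of a continuous variable is worth exactly its convex hull (Theorem 5).
* For learnable mechanism classes, the sharp partial identification bound is attained, whether or not the data are missing at random (Theorem 6).

To our knowledge, the optimal size was not previously known for general classes of mechanisms, even in Example 1.

## 2 Background and related work

### 2.1 Conformal prediction under corruption

Conformal prediction [2] achieves (1) on clean data. Weighted conformal prediction [3] and PCP [1] achieve it when the weights are known, and Li [4] describes finite-sample optimal sets under a known covariate shift.

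For estimated weights, the guarantees in [5, 6] depend on the error of the weights. Feldman, Bates and Romano [7] give conditions under which PCP tolerates such errors. The guarantees of [8, 9] are asymptotic. Finite-sample coverage is available for particular classes, including finite-dimensional linear families of weights [10] and weights with known bounds [11]. Lee, Dobriban and Tchetgen Tchetgen [12] treat labels missing not at random with an instrument. They give an impossibility result and a method, separated by an identification index.

### 2.2 Hardness of distribution-free inference

Conditioning on a continuous variable obstructs uniformly valid inference in missing data problems [13], conditional independence testing [14], binary regression [15] and prediction under an unknown shift [8, 9]. Our lower bound uses the sample–resample argument of this literature, in the form found in [15]. The closest work in spirit is that of Müller, Luo and Barber [16], who relate the possibility of falsifying a model class to its capacity to interpolate. We identify everything that this argument can rule out in our setting, and prove that everything else can be achieved.

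### 2.3 Additional related work

Kraft [17] and Le Cam and Schwartz [18] give abstract criteria for consistent tests and estimators in terms of all product laws. Our criterion concerns the values of the mechanisms on random finite sets. Shattering of almost every finite sample is the idea behind Talagrand's characterization of Glivenko–Cantelli classes [19]. Our limiting argument adapts stable convergence [20] to products of empirical measures.

Calibrating against a confidence region for the weights is an established device; see [21] for label shift. Identification with shadow variables is studied in [22, 23], and sharp bounds under bounded weights in [24].

## 3 Proposed method

A *rule* is a Borel function $\varphi:\mathcal X\times\mathcal Y\to[0,1]$. It defines the randomized set $\{y:\varphi(x,y)>\xi\}$, where $\xi$ is uniform on $[0,1)$. For a finite measure $Q$ on records, write $Qf=\int f\,dQ$ and
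$$\operatorname{cov}_Q(\varphi)=\int\varphi(X,Y)\,dQ,\qquad \operatorname{size}_Q(\varphi)=\iint\varphi(X,y)\,\nu(dy)\,dQ.$$
The *oracle size* at $Q$ is the infimum of $\operatorname{size}_Q(\varphi)$ subject to $\operatorname{cov}_Q(\varphi)\ge1-\alpha$.

### 3.1 A naive approach: calibrating against the identified set

The identified set consists of the laws in $\mathcal Q$ under which $O\sim P$. It is natural to aim for the smallest rule that covers under all of them. This target is too optimistic.

To see why, take Example 1 with a continuous $Z$, with $\mathcal E$ all functions into $[0.2,1]$, and with $e\equiv0.5$. Suppose instead that each unit receives a probability $0.2$ or $0.8$ by a fair coin that is correlated with its label. This violates the PI assumption, and it can produce the same $P$ from a different clean law. Yet on any finite sample, the assigned probabilities *are* a function of $Z$.

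We now formalize such alternatives. Let $\Delta$ be the set of probability measures $a\le\sigma$ on $\mathcal M$ with $r(a):=a(\mathcal M_0)\ge\kappa$. Enumerate a countable algebra $B_1,B_2,\dots$ generating the Borel sets of $\mathcal M$, and put
$$d(a,b)=\sum_j2^{-j}|a(B_j)-b(B_j)|.$$
This makes $\Delta$ a compact metric space. For finite $\mathcal M$ it is a closed subset of the simplex. For $\mathbf w\in\mathcal W^k$ and $\mathbf a\in\Delta^k$, define
$$D_k(\mathbf w,\mathbf a)=\inf_{h\in\mathcal H}\max_{i\le k}d(h(w_i),a_i),\qquad \mathcal H[\mathbf w]=\{\mathbf a:D_k(\mathbf w,\mathbf a)=0\}.$$
Thus $\mathcal H[\mathbf w]$ is the closure of the set of values that the class takes on $\mathbf w$. The function $D_k$ is continuous in $\mathbf a$, and **we assume that it is Borel in $\mathbf w$**. This holds if $\mathcal H$ is *separable*, meaning that it has a countable subclass of which every member is a pointwise sequential limit. It also holds for the unrestricted and monotone classes below, where $D_k$ depends on $\mathbf w$ only through equalities or order relations between points.

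**Definition 1.** A law $\lambda$ on $\mathcal W\times\Delta$ is *interpolable* if $D_k=0$ holds $\lambda^k$-almost surely for every $k$. Its *phantom* $Q_\lambda$ is the law of $(W,M)$ obtained by drawing $(W,A)\sim\lambda$ and then $M\sim A$. We write $\Phi(P)$ for the set of phantoms under which $O\sim P$.

Every law in $\mathcal Q$ is a phantom, with $A=h(W)$. When $\Phi(P)\neq\emptyset$, define
$$V(P)=\inf\Big\{\sup_{Q\in\Phi(P)}\operatorname{size}_Q(\varphi):\ \operatorname{cov}_Q(\varphi)\ge1-\alpha\ \text{ for all }Q\in\Phi(P)\Big\}. \tag{2}$$
We measure the size of a method by
$$L_n(C,P)=\sup_{Q\in\Phi(P)}\mathbb E_Q\,\nu\big(C(X^{\rm test})\big).$$
If the training features are always observed, all $Q\in\Phi(P)$ give the same value, so $L_n$ is the ordinary expected size. The supremum matters only when features are corrupted too.

**Theorem 1.** *A method that is valid at sample size $n$ satisfies (1) under every phantom. Consequently $L_n(C,P)\ge V(P)$ whenever $\Phi(P)\ne\emptyset$. If a sequence of methods has worst-case coverage over $\mathcal Q$ at least $1-\alpha-o(1)$, then $\liminf_nL_n(C,P)\ge V(P)$.*

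The proof is given in Appendix A.1.

### 3.2 Our main proposal: Phantom Calibration

The method keeps every assignment of mechanisms to the revealed records that is allowed by $\mathcal H$ and agrees with the data. It then selects the smallest rule that covers under all of them.

Fix two lists in advance. The first, $E_1,E_2,\dots$, enumerates a countable algebra generating the Borel sets of $\mathcal O$. The second, $\varphi_1,\varphi_2,\dots$, enumerates the rational-valued simple rules over a countable generating algebra of $\mathcal X\times\mathcal Y$. These are dense among all rules in $L^1$ of any finite measure. Set
$$\delta_n=\frac{\alpha}{n^2},\qquad \varepsilon_n=\frac1\kappa\sqrt{\frac{2\log(4n/\delta_n)}{n}}.$$

Let $I=\{i\le n:R_i=1\}$, and let $W_I=(W_i)_{i\in I}$ be the revealed records. Each $\mathbf a\in\mathcal H[W_I]$ gives an inverse-weighted reconstruction of the full law,
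$$\hat Q_{\mathbf a}=\frac1n\sum_{i\in I}\frac{\delta_{W_i}\otimes a_i}{r(a_i)}, \tag{3}$$
where $\delta_w$ is the point mass at $w$. If $I$ is empty, the only candidate is the empty vector and $\hat Q_{\mathbf a}=0$. The *plausible* assignments are
$$\hat{\mathcal A}_n=\Big\{\mathbf a\in\mathcal H[W_I]:\ \Big|\hat Q_{\mathbf a}(O\in E_j)-\frac1n\sum_{i=1}^n\mathbb 1\{O_i\in E_j\}\Big|\le\varepsilon_n\ \text{ for all }j\le n\Big\}. \tag{4}$$

> **Algorithm 1: Phantom Calibration (PhC)**
>
> **Input:** Observations $O_1,\dots,O_n$, the class $\mathcal H$, the level $\alpha$, and a test point $x$.
>
> **Process:**
> 1. Form $\hat{\mathcal A}_n$ according to (4).
> 2. For $j\le n$, call $\varphi_j$ *certified* if $\operatorname{cov}_{\hat Q_{\mathbf a}}(\varphi_j)\ge1-\alpha+\varepsilon_n+\delta_n$ for all $\mathbf a\in\hat{\mathcal A}_n$.
> 3. Let $\hat\varphi$ be the first certified rule minimizing $\max_{\mathbf a\in\hat{\mathcal A}_n}\operatorname{size}_{\hat Q_{\mathbf a}}(\varphi_j)$. If $\hat{\mathcal A}_n$ is empty or no rule is certified, let $\hat\varphi\equiv1$.
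>
> **Output:** $C^{\rm PhC}(x)=\{y:\hat\varphi(x,y)>\xi\}$.

The output uses no privileged information about the test point.

**Theorem 2.** *Let $\mathcal H$ be any class satisfying the overlap, envelope and measurability conditions.*

*(a) For every $n$ and every phantom $Q$, and in particular every $Q\in\mathcal Q$, Algorithm 1 satisfies (1). Moreover, $\operatorname{cov}_Q(\hat\varphi)\ge1-\alpha$ with probability at least $1-\delta_n$ over the training data.*

*(b) For every $P$ with $\Phi(P)\neq\emptyset$,*
$$\lim_{n\to\infty}L_n(C^{\rm PhC},P)=V(P).$$

The proof is given in Appendix A.3. Together, Theorems 1 and 2 say that no valid method asymptotically improves on PhC at even one distribution.

The difficulty lies in part (b). The class $\mathcal H$ need not obey a uniform law of large numbers, so plausible assignments can overfit the sample and need not approach any function of $w$. The next lemma shows that overfitting can only produce phantoms. A maximum or supremum over the empty set is $-\infty$.

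**Lemma 1.** *Let $O_1,O_2,\dots$ be i.i.d. from any law $P$, and let $f$ be a bounded Borel function of $(W,M)$. Almost surely,*
$$\limsup_{n\to\infty}\ \max_{\mathbf a\in\hat{\mathcal A}_n}\hat Q_{\mathbf a}f\ \le\ \sup_{Q\in\Phi(P)}Qf.$$

The proof, in Appendix A.2, relies on the fact that (3) is supported on the sampled points. A confidence region over all pairs $(\mu,h)$ would not have this property. It could match the same finitely many moments by moving $\mu$ to a null set on which $\mathcal H$ is much richer.

### 3.3 Phantom Calibration for intervals and tests

The same set governs inference about a mean $Qf$, such as the risk of a classifier on clean labels or a counterfactual mean. For Borel $f$ with values in $[0,1]$, let
$$\hat J_n=\Big[\min_{\mathbf a\in\hat{\mathcal A}_n}\hat Q_{\mathbf a}f-\varepsilon_n,\ \max_{\mathbf a\in\hat{\mathcal A}_n}\hat Q_{\mathbf a}f+\varepsilon_n\Big],$$
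with $\hat J_n=[0,1]$ if $\hat{\mathcal A}_n$ is empty.

**Theorem 3.** *(a) Let $J$ be a closed confidence interval for $Qf$ with level $1-\alpha$ over $\mathcal Q$. For each $Q^*\in\Phi(P)$, it contains $Q^*f$ with probability at least $1-\alpha$ under $P$. The interval $\hat J_n$ has level $1-\delta_n$, and if $\Phi(P)\ne\emptyset$, its endpoints converge in probability to $\inf_{\Phi(P)}Qf$ and $\sup_{\Phi(P)}Qf$.*

*(b) Consider testing the model $\mathcal Q$ against an observed law $P$. If $\Phi(P)\ne\emptyset$, no test has power above its level, at any sample size. If $\Phi(P)=\emptyset$, the test that rejects when $\hat{\mathcal A}_n=\emptyset$ has level $\delta_n$ and power tending to one.*

The proof is given in Appendix A.4. By part (b), the sample–resample argument is complete for these models: whenever it fails to prove that a testing problem is impossible, a consistent test exists.

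## 4 Applications

Throughout this section, $Q\in\mathcal Q$ is the true law and $P$ is its observed law. The proofs are in Appendices A.5–A.7.

### 4.1 Privileged information with unknown weights

Consider Example 1. Say that $\mathcal E$ *straddles* $e$ if there are Borel functions $l\le e\le u$ with two properties:

1. $\mathbb P\big(l(Z)<e(Z)<u(Z)\big)>0$.
2. For every $k$ and almost every i.i.d. sample $Z_1,\dots,Z_k$, each vector in $\prod_{i\le k}\{l(Z_i),u(Z_i)\}$ is a limit of vectors $(e'(Z_i))_{i\le k}$ with $e'\in\mathcal E$.

**Theorem 4.** *Fix $e\in\mathcal E$ and the law of $(X,Z)$. Assume that some label set $\mathcal Y_0$ has $0<\nu(\mathcal Y_0)<1-\alpha$.*

*(a) If $\mathcal E$ does not straddle $e$, then $\Phi(P)=\{Q\}$ for every conditional law of $Y$, and PhC attains the oracle size.*

*(b) If $\mathcal E$ straddles $e$, there is a conditional law of $Y$ for which $V(P)$ strictly exceeds the oracle size.*

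In particular, unknown weights cost nothing in the limit in each of these cases:

* (i) $Z$ is discrete and $\mathcal E$ is arbitrary.
* (ii) $\mathcal E$ has finite fat-shattering dimension at every scale.
* (iii) $\mathcal E$ consists of the coordinatewise nondecreasing functions on $\mathbb R^p$, and $Z$ has a density.
* (iv) $\mathcal E$ consists of all functions taking two known values.

Case (iv) describes experts and non-experts with known response rates and an unknown assignment rule. The classes in (iv), and in (iii) for $p\ge2$, can shatter arbitrarily large sets. Learnability of the weights is therefore not necessary. Note also that the conditions on $Z$ in (i) and (iii) affect only the size. Coverage holds without them.

### 4.2 Assumptions conditional on a continuous variable

Many assumptions say that the mechanism depends on $W$ only through a statistic $T=t(W)$ and takes values in a set $K$, with no further restriction.

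**Theorem 5.** *Let $K\subseteq\Delta$ be compact. Suppose that all $h\in\mathcal H$ take values in $K$, and that $\mathcal H[\mathbf w]=K^k$ whenever $t(w_1),\dots,t(w_k)$ are distinct. If $T$ has no atoms under $Q$, then $\Phi(P)$ consists of all laws $\mu'\otimes h'$ with observed law $P$, where $h'$ is an arbitrary kernel with values in the closed convex hull of $K$.*

So the restriction to functions of $T$ disappears, and $K$ is replaced by its hull.

In Example 1, take $\mathcal E$ to be all functions into $[\kappa,1]$ and let $Z$ be atomless. Then the assumption that the PI explains the corruption adds nothing to overlap. For a fixed set $C$, write $q=Q(Y\notin C(X)\mid X,Z)$. Its worst miscoverage over phantoms is
$$\mathbb E\,\min\Big\{\frac{e(Z)\,q}{\kappa},\ 1-e(Z)(1-q)\Big\}. \tag{5}$$
This has the form of a sharp sensitivity bound [24], although the model contains no hidden confounding. For example, if $e\equiv0.8$ and $\kappa=0.2$, a set with constant $q$ meets a 90% guarantee only when its true coverage is at least 97.5%.

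Convex assumptions survive intact. In Example 3, suppose that three annotators err independently given $(W,Y)$, each with probability at most $\tau$. The probability that all three err is at most $\tau^3$. This constraint is linear in the mechanism, so every phantom obeys it. Independence itself is not a convex constraint, and phantoms need not satisfy it.

### 4.3 Learnable mechanisms and shadow variables

At the other extreme, the naive target of Section 3.1 is correct up to taking a closure.

**Theorem 6.** *Suppose that $\mathcal H$ is separable, and that for each $j$ the class $\{w\mapsto h(w)(B_j):h\in\mathcal H\}$ has finite fat-shattering dimension at every scale. Then $\Phi(P)$ consists of the laws $\mu'\otimes h'$ with observed law $P$ for which $h'$ is a $\mu$-almost everywhere limit of a sequence in $\mathcal H$.*

*In the shadow variable model of Example 2, suppose also that $\mathbb E_Q[g(X,Y)\mid X,Z]=0$ implies $g(X,Y)=0$ almost surely for bounded $g$. Then $\Phi(P)=\{Q\}$.*

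For instance, let the probability of observing a real label be an unknown nondecreasing function of that label. PhC is valid in finite samples, with no smoothness assumption and no assumption on the strength of the shadow variable. It attains the oracle size when the shadow variable is complete in the above sense, and the sharp partial identification size otherwise.

Some restriction of this kind is needed. If $e(X,Y)$ is unrestricted and $(X,Y)$ is atomless, Theorem 5 shows that the shadow variable assumption adds nothing to overlap, even under completeness.

## 5 Discussion and impact statement

For finite-sample inference from corrupted data, the phantom set plays the role that the identified set plays when the observed law is known. It determines the smallest valid prediction sets, the limits of confidence intervals, and the alternatives that can be detected.

The result has limits. Coverage and the lower bound hold at every sample size, but the optimal size is attained only asymptotically, and we give no rate. Algorithm 1 optimizes over $\mathcal H[W_I]$ and need not be computationally efficient. We use i.i.d. sampling and a known overlap constant, whereas PCP with known weights needs no such constant. We do not treat mechanism classes without an envelope.

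The practical message is that an identifying assumption does not by itself justify a finite-sample guarantee. Theorems 4–6 help to check whether it does before the data are collected.

## Appendix A: Theoretical results

We first record three facts.

**Continuity.** Through densities, $\Delta$ is a bounded, closed and convex subset of $L^2(\sigma)$, so it is weakly compact. The metric $d$ induces the weak topology on it. For bounded Borel $g$ on $\mathcal M^k$, the map
$$(a_1,\dots,a_k)\mapsto\int g\,d(a_1\otimes\cdots\otimes a_k) \tag{6}$$
is continuous. This is clear for finite sums of product functions. Such sums are dense in $L^1(\sigma^k)$, and $a_1\otimes\cdots\otimes a_k\le\sigma^k$, so the general case follows by uniform approximation.

**Domination.** Define $m(B)=P(R=1,W\in B)$. If $Q_\lambda\in\Phi(P)$, then $m(B)=\int_{B\times\Delta}r(a)\,d\lambda$. Writing $\lambda_W$ for the marginal law of $W$, we get
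$$m\le\lambda_W\le m/\kappa,\qquad Q_\lambda\le\kappa^{-1}m\otimes\sigma. \tag{7}$$
This uses only that $\lambda$ is a law on $\mathcal W\times\Delta$ whose observed law is $P$.

**Measurability.** By compactness, the maximum of a continuous function over $\hat{\mathcal A}_n$ is a decreasing limit of unconstrained maxima over $\Delta^I$, with growing penalties on $D_{|I|}$ and on violations of (4). Each penalized maximum is a supremum over a countable dense set. Hence all the procedures above are measurable.

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $g$ be a bounded Borel function of $k$ records. If $Q^kg\ge c$ for all $Q\in\mathcal Q$, then $Q_\lambda^kg\ge c$ for every interpolable $\lambda$.*

*Proof.* For $\mathbf w\in\mathcal W^N$ and $\mathbf a\in\Delta^N$, let
$$Q_{\mathbf w,\mathbf a}=\frac1N\sum_{i=1}^N\delta_{w_i}\otimes a_i,\qquad G(\mathbf w,\mathbf a)=Q_{\mathbf w,\mathbf a}^k\,g.$$
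If $a_i=h(w_i)$ for all $i$ and some $h\in\mathcal H$, then $Q_{\mathbf w,\mathbf a}\in\mathcal Q$, so $G\ge c$. By (6), $G$ is continuous in $\mathbf a$. Therefore $G\ge c$ whenever $D_N(\mathbf w,\mathbf a)=0$, and $\int G\,d\lambda^N\ge c$.

This integral is the mean of $g$ in the following experiment. Draw $N$ pairs from $\lambda$, select $k$ of them with replacement, and generate $M$ independently for each selection. If the selected indices are distinct, the records are i.i.d. from $Q_\lambda$. A repeat has probability at most $k^2/(2N)$. Hence
$$Q_\lambda^kg\ge c-\|g\|_\infty k^2/N,$$
and we let $N\to\infty$. ∎

Apply Lemma 2 with $k=n+1$, taking $g$ to be the probability of coverage given the records. This proves the first claim of the theorem.

Next, let $\varphi(x,y)=\mathbb P(y\in C(x))$ when the training data have law $P^n$. Under any $Q\in\Phi(P)$, the coverage of the method is $\operatorname{cov}_Q(\varphi)$ and its expected size is $\operatorname{size}_Q(\varphi)$. So $\varphi$ is feasible in (2), and $L_n(C,P)\ge V(P)$.

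Finally, suppose that the worst-case miscoverage is at most $\alpha_n$, where $\alpha_n\ge\alpha$ and $\alpha_n\to\alpha$. The same argument shows that $(\alpha/\alpha_n)\varphi+1-\alpha/\alpha_n$ is feasible. Thus $V(P)\le L_n(C,P)+1-\alpha/\alpha_n$. ∎

### A.2 Proof of Lemma 1

By the Borel isomorphism theorem [25], we may give $\mathcal W$ a compact metric that generates its Borel sets. Let $m_n=n^{-1}\sum_{i\in I}\delta_{W_i}$. Almost surely, $m_n\to m$ weakly. For any assignments $\mathbf a^{(n)}\in\Delta^I$, which may depend on all the data, define
$$\rho_n=\frac1n\sum_{i\in I}\delta_{(W_i,a_i^{(n)})}.$$
These measures have mass at most one on the compact space $\mathcal W\times\Delta$, and their first marginal is $m_n$. So every subsequence has a weakly convergent further subsequence, and every limit $\rho$ has first marginal $m$.

**Step 1: integrands that are only measurable in $w$.** Let $F(\mathbf w,\mathbf a)$ be bounded on $\mathcal W^k\times\Delta^k$, Borel in $\mathbf w$ and continuous in $\mathbf a$. We claim that there is an event of probability one, *not depending on the assignments*, on which
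$$\int F\,d\rho_n^k\to\int F\,d\rho^k \tag{8}$$
along every subsequence with $\rho_n\to\rho$ weakly.

The map $\mathbf w\mapsto F(\mathbf w,\cdot)$ takes values in the separable Banach space $C(\Delta^k)$. It is Borel, because its distance to any fixed element is a countable supremum of Borel functions. Approximate it in $L^1(m^k)$ by simple functions, and then approximate their indicators by continuous functions. This gives jointly continuous $F_s$, $s\ge1$, such that
$$\eta_s(\mathbf w):=\sup_{\mathbf a}|F(\mathbf w,\mathbf a)-F_s(\mathbf w,\mathbf a)|\quad\text{satisfies}\quad\int\eta_s\,dm^k\le1/s.$$

Up to $O(1/n)$, the integral $\int\eta_s\,dm_n^k$ is a U-statistic of the observations with a bounded kernel. Such a statistic converges almost surely to its mean [26], which is $\int\eta_s\,dm^k$. Take the event on which this holds for all $s$. We have
$$\Big|\int F\,d\rho_n^k-\int F\,d\rho^k\Big|\le\int\eta_s\,dm_n^k+\Big|\int F_s\,d\rho_n^k-\int F_s\,d\rho^k\Big|+\int\eta_s\,dm^k.$$
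The middle term tends to zero, since $\rho_n^k\to\rho^k$ weakly. The upper limit is therefore at most $2/s$ for every $s$, which proves (8).

**Step 2: choosing the event.** For a bounded Borel function $g$ of a record, put
$$F_g(w,a)=\frac1{r(a)}\int g(w,v)\,a(dv). \tag{9}$$
This is bounded, Borel in $w$ and continuous in $a$, and $\hat Q_{\mathbf a^{(n)}}g=\int F_g\,d\rho_n$.

Work on the event where (8) holds for the countably many functions $D_k$, $F_f$ and $F_{\mathbb 1\{O\in E_j\}}$, and where the empirical frequency of each $E_j$ converges to $P(E_j)$. If $\hat{\mathcal A}_n$ is eventually empty, there is nothing to prove. Otherwise, choose maximizers $\mathbf a^{(n)}\in\hat{\mathcal A}_n$ along a subsequence that realizes the upper limit in the lemma. Pass to a further subsequence with $\rho_n\to\rho$, and define
$$\lambda(dw,da)=\rho(dw,da)/r(a).$$

**Step 3: the limit is a phantom of $P$.** By (4) and (8), for every $j$,
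$$Q_\lambda(O\in E_j)=\lim\hat Q_{\mathbf a^{(n)}}(O\in E_j)=P(E_j).$$
The whole space $\mathcal O$ is one of the $E_j$, so $\lambda$ is a probability measure. The $E_j$ form a generating algebra, so $O\sim P$ under $Q_\lambda$.

Since $\mathbf a^{(n)}\in\mathcal H[W_I]$, every $k$-tuple of pairs $(W_i,a_i^{(n)})$, with or without repeats, has $D_k=0$. Thus $\int D_k\,d\rho_n^k=0$, and (8) gives $\int D_k\,d\rho^k=0$. As $\lambda\le\rho/\kappa$, the law $\lambda$ is interpolable.

Hence $Q_\lambda\in\Phi(P)$. By (8) applied to $F_f$, the upper limit in the lemma equals $Q_\lambda f$. ∎

### A.3 Proof of Theorem 2

**(a)** Let $Q=Q_\lambda$, and generate the records from i.i.d. triples $(W_i,A_i,M_i)$. By interpolability, $\mathbf a^*=(A_i)_{i\in I}$ lies in $\mathcal H[W_I]$ almost surely. For $g$ with values in $[0,1]$,
$$\hat Q_{\mathbf a^*}g=\frac1n\sum_{i=1}^nR_iF_g(W_i,A_i).$$
The summands are i.i.d. in $[0,1/\kappa]$. Their mean is $Qg$, because $\mathbb E[R_i\mid W_i,A_i]=r(A_i)$. Likewise, each difference in (4), evaluated at $\mathbf a^*$, is an average of centered i.i.d. variables whose range has length at most $2/\kappa$.

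By Hoeffding's inequality, a one-sided deviation beyond $\varepsilon_n$ of any of these averages has probability at most
$$\exp(-n\kappa^2\varepsilon_n^2/2)=\delta_n/(4n).$$
Take a union bound over $4n$ deviations. With probability at least $1-\delta_n$, we have $\mathbf a^*\in\hat{\mathcal A}_n$ and, for all $j\le n$,
$$\operatorname{cov}_Q(\varphi_j)\ge\operatorname{cov}_{\hat Q_{\mathbf a^*}}(\varphi_j)-\varepsilon_n,\qquad \operatorname{size}_Q(\varphi_j)\le\operatorname{size}_{\hat Q_{\mathbf a^*}}(\varphi_j)+\varepsilon_n. \tag{10}$$
On this event, every certified rule has coverage at least $1-\alpha+\delta_n$. So does the rule $\hat\varphi\equiv1$, since $\delta_n\le\alpha$. The overall miscoverage is therefore at most $(\alpha-\delta_n)+\delta_n=\alpha$.

**(b)** Let $\hat s_n$ be the smaller of $1$ and the optimal value in step 3 of Algorithm 1, with $\hat s_n=1$ when the algorithm defaults to $\hat\varphi\equiv1$. The law of $\hat s_n$ depends only on $P$. Applying (10) to each $Q\in\Phi(P)$ gives
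$$L_n(C^{\rm PhC},P)\le\mathbb E_P\hat s_n+\varepsilon_n+\delta_n. \tag{11}$$

Fix $\gamma\in(0,1)$, and take a feasible rule $\varphi$ in (2) with worst-case size at most $V(P)+\gamma$. Under every $Q\in\Phi(P)$, the rule $\psi=(1-\gamma)\varphi+\gamma$ has coverage at least $1-\alpha+\gamma\alpha$ and size at most $V(P)+2\gamma$.

By (7), a single finite measure on $\mathcal X\times\mathcal Y$ bounds both the law of $(X,Y)$ and $Q_X\otimes\nu$ from above, for all $Q\in\Phi(P)$. Choose $\varphi_j$ within $\gamma\alpha/2$ of $\psi$ in $L^1$ of that measure. Then
$$\inf_{Q\in\Phi(P)}\operatorname{cov}_Q(\varphi_j)\ge1-\alpha+\gamma\alpha/2,\qquad \sup_{Q\in\Phi(P)}\operatorname{size}_Q(\varphi_j)\le V(P)+3\gamma.$$

Since $\sum_n\delta_n<\infty$, the proof of (a) and the Borel–Cantelli lemma show that $\hat{\mathcal A}_n$ is almost surely nonempty for all large $n$. Lemma 1 with $f=-\varphi_j(X,Y)$ shows that $\varphi_j$ is eventually certified. Lemma 1 with $f=\int\varphi_j(X,y)\,\nu(dy)$ then gives $\limsup_n\hat s_n\le V(P)+3\gamma$ almost surely.

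As $0\le\hat s_n\le1$, Fatou's lemma and (11) yield $\limsup_nL_n\le V(P)+3\gamma$. Let $\gamma\to0$. The matching lower bound is Theorem 1. ∎

### A.4 Proof of Theorem 3

**(a)** Let $\theta=Q^*f$ and $\gamma>0$. For records $U_1,\dots,U_{n+2}$, with $J$ computed from the first $n$, define
$$g=\mathbb P\big(\operatorname{dist}(\theta,J)\le\gamma\mid U_1,\dots,U_n\big)+\frac{(f(U_{n+1})-\theta)(f(U_{n+2})-\theta)}{\gamma^2}.$$
Under $Q\in\mathcal Q$, the second term has mean $(Qf-\theta)^2/\gamma^2$. If $|Qf-\theta|>\gamma$, this exceeds one. Otherwise the first term has mean at least $1-\alpha$. So $Q^{n+2}g\ge1-\alpha$ in both cases.

Lemma 2 extends this inequality to $Q^*$, under which the second term has mean zero. Letting $\gamma\downarrow0$ and using that $J$ is closed proves the first claim.

Now repeat the proof of Theorem 2(a), replacing (10) by the two deviations of $\hat Q_{\mathbf a^*}f$. This shows that $\hat J_n$ contains $Qf$ with probability at least $1-\delta_n$ under every phantom $Q$. Applying this to phantoms that nearly attain the infimum and supremum over $\Phi(P)$ bounds the endpoints from one side. Lemma 1, applied to $f$ and $-f$, bounds them from the other.

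**(b)** For the first claim, apply Lemma 2 to the acceptance probability of the test. The level of our test follows from the proof of Theorem 2(a). If $\Phi(P)=\emptyset$, Lemma 1 with $f=0$ says that $\hat{\mathcal A}_n$ is almost surely empty for all large $n$. ∎

### A.5 Proof of Theorem 4

Identify $a\in\Delta$ with $a(\{0\})\in[\kappa,1]$. Here $D_k$ depends on $\mathbf w$ only through $z_1,\dots,z_k$.

**(a)** Let $Q_\lambda\in\Phi(P)$. Since $(Z,M)$ is observed, $Z$ has its true law under $\lambda$, and $\mathbb E_\lambda[A\mid Z]=e(Z)$. Let $l(z)$ and $u(z)$ be the smallest and largest points in the support of $A$ given $Z=z$. Then $l\le e\le u$, after a change on a null set, and both inequalities are strict wherever this conditional law is not a point mass.

For almost every $(z_1,\dots,z_k)$, the continuous nonnegative function $D_k$ has integral zero under the product of the conditional laws. It therefore vanishes on the product of their supports, which contains $\prod_i\{l(z_i),u(z_i)\}$. Since $e$ is not straddled, $A=e(Z)$ almost surely. Thus $\lambda_W=m/e=\mu$ and $Q_\lambda=Q$.

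**(b)** Under $Q$, let $Y$ be independent of $(X,Z)$, with $\nu$-density
$$p(y)=\frac{1-\alpha}{\nu(\mathcal Y_0)}>1\ \text{ on }\mathcal Y_0,\qquad p(y)=\frac{\alpha}{1-\nu(\mathcal Y_0)}<1\ \text{ off }\mathcal Y_0.$$
The set $\mathcal Y_0$ has coverage $1-\alpha$, so the oracle size is at most $\nu(\mathcal Y_0)$.

We construct a phantom. Give $(X,Z)$ its true law, and draw $A\in\{l(Z),u(Z)\}$ with conditional mean $e(Z)$. Put
$$b=\frac{e(Z)}A-1,\qquad g(y)=1-\alpha-\mathbb 1\{y\in\mathcal Y_0\}.$$
Then $\int gp\,d\nu=0$ and $\mathbb E[Ab\mid X,Z]=0$. Also $\mathbb Eb>0$, by the strict Jensen inequality on the set where $l<e<u$. For $0<\gamma<\kappa$, draw $Y$ given $(X,Z,A)$ from the density $p(y)(1+\gamma bg(y))$.

The resulting law $\lambda$ is interpolable by the straddling condition. Its observed law is $P$, because
$$\mathbb E\big[A\,p(y)(1+\gamma bg(y))\mid X,Z\big]=e(Z)\,p(y)$$
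and $M=1$ has conditional probability $1-e(Z)$. On the other hand,
$$Q_\lambda(Y\in\mathcal Y_0)=(1-\alpha)(1-\gamma\alpha\,\mathbb Eb)<1-\alpha.$$

For small $\gamma$, the density of $Y$ given $X$ under $Q_\lambda$ is still above one on $\mathcal Y_0$ and below one elsewhere. Hence every rule satisfies
$$\operatorname{cov}_{Q_\lambda}(\varphi)-\operatorname{size}_{Q_\lambda}(\varphi)\le Q_\lambda(Y\in\mathcal Y_0)-\nu(\mathcal Y_0).$$
It follows that $V(P)\ge\nu(\mathcal Y_0)+(1-\alpha)\gamma\alpha\,\mathbb Eb>\nu(\mathcal Y_0)$. ∎

**Cases (i)–(iv).** If $e$ is straddled, there are rationals $c<c'$ and a set $B$ of positive probability on which $l<c$ and $u>c'$. On almost every tuple from $B$, the class then realizes every pattern of values below $c$ and above $c'$.

* In (i), this fails for a repeated atom.
* In (ii), it contradicts finite fat-shattering dimension.
* In (iii), consider a Lebesgue density point of the part of $B$ where the density of $Z$ is positive. Near it, pairs $z\le z'$ in $B$ have positive probability, and no nondecreasing function is high at $z$ and low at $z'$.
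* In (iv), the condition with $k=1$ forces $l$ and $u$ to take the same two values as $e$, so $l<e<u$ is impossible.

### A.6 Proof of Theorem 5

If $\lambda$ is interpolable, then $D_1=0$ gives $A\in K$ almost surely. So $Q_\lambda=\lambda_W\otimes h'$, where $h'(w)=\mathbb E[A\mid W=w]$ lies in the closed convex hull of $K$.

Conversely, let $\mu'\otimes h'$ have observed law $P$, with $h'$ taking values in that hull. The barycenter map is a continuous surjection from the probability measures on $K$ onto the hull. A continuous surjection between compact metric spaces has a Borel right inverse [25]. Hence there is a law $\lambda$ on $\mathcal W\times K$ with $Q_\lambda=\mu'\otimes h'$.

By (7), $\mu'\le m/\kappa\le\mu/\kappa$, so $T$ has no atoms under $\mu'$. An i.i.d. sample from $\lambda$ therefore has distinct values of $T$ almost surely, and its vector $\mathbf A$ lies in $K^k=\mathcal H[\mathbf W]$. Thus $\lambda$ is interpolable. ∎

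**Derivation of (5).** Take $K=[\kappa,1]$ and $T=Z$. By the theorem, the phantoms keep the law of $(X,Z)$ and multiply the conditional law of $Y$ by an arbitrary probability density with values in $[e,e/\kappa]$. The conditional mass outside $C(X)$ is then at most $eq/\kappa$. It is also at most $1-e(1-q)$, since the mass inside is at least $e(1-q)$. Because $e\le1\le e/\kappa$, the smaller of these bounds is attained by a density that is constant on $C(X)$ and on its complement.

### A.7 Proof of Theorem 6

By (7), the marginals of $W$ under all the laws in question are equivalent to $\mu$. If $h_s\to h'$ almost everywhere with $h_s\in\mathcal H$, then $D_k$ vanishes on almost every sample from the law of $(W,h'(W))$. This proves one inclusion.

Conversely, let $Q_\lambda\in\Phi(P)$, and suppose that $A$ is not almost surely a function of $W$. Then there are an index $j$, rationals $c<c'$ and a set $B$ of positive probability such that, given $W=w\in B$, both $A(B_j)<c$ and $A(B_j)>c'$ have positive probability. As in Appendix A.5, $D_k$ vanishes on the product of the conditional supports for almost every $\mathbf w$. So the class $\{h(\cdot)(B_j)\}$ shatters arbitrarily long tuples from $B$ at scale $(c'-c)/2$, a contradiction. Hence $A=h'(W)$ for some kernel $h'$.

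A uniformly bounded class with finite fat-shattering dimension at every scale has sup-norm covering numbers $e^{o(k)}$ on $k$ points, at each fixed radius. For separable classes, this bound implies the uniform law of large numbers [27]. The bound passes to the functions $w\mapsto d(h(w),h'(w))$, by truncating the series that defines $d$. For an i.i.d. sample from $\lambda_W$ we therefore have
$$\inf_{h\in\mathcal H}\int d(h,h')\,d\lambda_W\le D_k\big(\mathbf W,h'(\mathbf W)\big)+o_P(1)=o_P(1).$$
The infimum is zero, and a minimizing sequence has a subsequence that converges to $h'$ almost everywhere.

In the shadow variable model, $h'$ is then given by a function $e'(X,Y)\in[\kappa,1]$. The complete cases give $e'\lambda_W=m=e\mu$. Since $(X,Z)$ is always observed, it has the same law under $\lambda_W$ and $\mu$, so
$$\mathbb E_Q[e/e'-1\mid X,Z]=0.$$
Completeness gives $e'=e$ almost surely, and hence $Q_\lambda=Q$. ∎
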